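# Convergence of Entropic Metric Alignment by Counting Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Gromov-Wasserstein (GW) matching computes soft correspondences by repeating a Sinkhorn projection. Solomon et al. [2016] show that, for small steps, the iterates converge to a critical point. Their proof rests on the Kurdyka-Łojasiewicz inequality in o-minimal structures. We give a short proof that needs no inequality of this type. For finite domains with positive weights and symmetric distance matrices, and for any positive regularization, we show that the GW energy has only countably many critical points. A bounded sequence with vanishing steps cannot wander among countably many cluster points, so the iterates converge. The proof assumes exact projections and covers every positive initial guess, for a range of step sizes containing the original one. The energy is the one analyzed in the original proof; the objective printed in the original statement differs from it and needs correcting.

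**Keywords:** Gromov-Wasserstein, entropy, convergence, Puiseux series

## 1 Introduction

The GW objective [Mémoli 2011] scores a soft map between two domains by how much it distorts distances. Solomon et al. [2016] add an entropic regularizer and optimize the result by a sequence of matrix scalings. Their main theorem (their Proposition 1) says that the whole sequence of iterates converges to a critical point.

It is routine to show that the energy decreases and that the steps tend to zero. The difficulty is that the iterates might drift forever along a continuum of critical points. The usual remedy is a Łojasiewicz inequality, a deep theorem that bounds the total length of the drift.

In this paper, we show that there is no continuum to drift along. A critical point is the Sinkhorn scaling of its own exponentiated linear image. Scaling is an algebraic operation, so the critical point solves equations that set logarithms equal to algebraic functions. Once redundant variables are removed, such a system is never singular, because its Jacobian determinant has constant term 1 when expanded as a series. Only countably many such systems can occur.

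**Contributions.** For finite domains with positive weights and symmetric distance matrices, we provide:

- a proof that the entropic GW energy has countably many critical points, with no genericity assumption;
- a resulting proof of the convergence theorem, which uses only textbook facts; and
- a larger admissible step size, which includes the undamped iteration when both domains carry Euclidean distances.

## 2 Related Work

**Convergence of the iterates.** Solomon et al. [2016] invoke a general theorem of Boţ et al. [2015]. They supply its main hypothesis through o-minimality and Kurdyka's inequality [Kurdyka 1998]. The simplest other route we know first keeps the iterates away from the boundary, then applies Łojasiewicz's inequality for analytic functions as in [Absil et al. 2005]. Liang and Yang [2026] also use the Kurdyka-Łojasiewicz framework, for a projected gradient method for GW.

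**Descent estimates.** Monotonicity of closely related iterations is studied in [Rangarajan et al. 1999; Peyré et al. 2016]. Houry et al. [2026] prove descent and criticality of subsequential limits for costs of negative type. Marks et al. [2026] bound stationarity residuals for an averaged variant with arbitrary costs. Our descent estimate is a standard Bregman computation (compare [Bauschke et al. 2017]). The passage from vanishing steps to a connected cluster set is due to Ostrowski [1966].

**Exponential equations.** Counting points by exhibiting them as nonsingular solutions of exponential-polynomial systems is a standard device in the theory of exponential fields. The transcendence statement in Steps 2 and 3 of Appendix B also follows from the work of Kirby [2010], which rests on a theorem of Ax [1971]. We prove it directly, using Jacobi's observation that a Jacobian has no residue; the monomial proof of that observation appears in [Xin 2005, Lemma 3.12]. Algebraicity of Sinkhorn limits is discussed in [Nathanson 2019; Rowland and Wu 2024].

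**Critical sets.** Finiteness theorems without genericity assumptions were recently obtained for critical points of Gaussian mixtures (see [Okuno 2026] and the work of Wang that it extends) and for binary belief propagation [Watanabe 2026]. We have not found such a statement for entropic GW, or its use in proving convergence of this iteration.

## 3 Matching a Pair of Domains

### 3.1 Couplings

Let $\mu_0\in\mathbb R^{n_0}$ and $\mu\in\mathbb R^n$ be positive vectors, each summing to one. Let $D_0$ and $D$ be real symmetric matrices of sizes $n_0$ and $n$. We write $\mathbf 1$ for an all-ones vector or matrix. Logarithms, exponentials and absolute values act entrywise. On $n_0\times n$ matrices, set

$$\langle X,Y\rangle:=\sum_{ij}X_{ij}Y_{ij}\,\mu_{0i}\mu_j,\qquad \|X\|_1:=\langle |X|,\mathbf 1\rangle .$$

The compact set of *couplings* and its space of directions are

$$\mathcal M:=\{\Gamma\ge0:\ \Gamma\mu=\mathbf 1,\ \Gamma^\top\mu_0=\mathbf 1\},\qquad V:=\{X:\ X\mu=0,\ X^\top\mu_0=0\}.$$

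The orthogonal complement $V^\perp$ consists of the matrices $(a_i+b_j)$. Let $\Pi$ be the orthogonal projection onto $V$. The distances enter through the self-adjoint operator

$$AX:=D_0\operatorname{diag}(\mu_0)\,X\operatorname{diag}(\mu)\,D .$$

### 3.2 Entropic Regularization

For $\alpha>0$, the entropic GW energy is

$$E(\Gamma):=\alpha\langle\Gamma,\ln\Gamma\rangle-\tfrac12\langle\Gamma,A\Gamma\rangle. \tag{1}$$

A *critical point* is a positive coupling at which the derivative of $E$ vanishes along $V$, that is,

$$\Pi(\alpha\ln\Gamma-A\Gamma)=0. \tag{2}$$

The energy (1) is the function $f+g$ in Appendix A of [Solomon et al. 2016], to which their proof applies. Their statement refers to it through their equation (6), as $\alpha\,\mathrm{KL}(\Gamma\,|\,e^{A\Gamma/\alpha})$, where

$$\mathrm{KL}(\Gamma|K):=\langle\Gamma,\ln\Gamma-\ln K\rangle+\langle K-\Gamma,\mathbf 1\rangle .$$

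Condition (2) is criticality for that expression with its second argument held fixed. If both arguments are differentiated, the statement is false (Appendix C). We therefore read it as the original proof does.

Fix a step $\eta\in(0,1]$ and a positive matrix $\Gamma^{(0)}$. The algorithm is

$$\Gamma^{(k+1)}:=\arg\min_{\Gamma\in\mathcal M}\mathrm{KL}(\Gamma|K^{(k)}),\qquad K^{(k)}:=\exp\!\Big((1-\eta)\ln\Gamma^{(k)}+\tfrac\eta\alpha A\Gamma^{(k)}\Big). \tag{3}$$

The minimizer is unique by strict convexity. It is positive, because $x\ln x$ has slope $-\infty$ at zero and one can always move toward the coupling $\mathbf 1$. Its first-order condition is

$$\Pi\ln\Gamma^{(k+1)}=(1-\eta)\,\Pi\ln\Gamma^{(k)}+\tfrac\eta\alpha\,\Pi A\Gamma^{(k)}. \tag{4}$$

### 3.3 Convergence

Let $L\ge0$ be any constant such that

$$\langle X,AX\rangle\ge-L\|X\|_1^2\qquad\text{for all }X\in V. \tag{5}$$

By the triangle inequality, $L_0:=\max_{ij}|D_{0ij}|\cdot\max_{ij}|D_{ij}|$ is always such a constant.

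**Proposition 1.** *Suppose $0<\eta\le1$ and $\eta<2\alpha/(\alpha+L)$. For every positive $\Gamma^{(0)}$, the iterates (3) converge to a critical point of $E$.*

Section 3.4 checks that this contains the theorem of Solomon et al. The proof, in Appendix A, reduces convergence to the following fact about the energy alone, which we prove in Appendix B.

**Proposition 2.** *In the setting of §3.1, for every $\alpha>0$, the set of critical points of $E$ is at most countable.*

Beyond calculus and basic field theory, the two proofs use three textbook facts.

- **Pinsker's inequality** [Cover and Thomas 2006, Lemma 11.6.1]. For positive couplings, $\mathrm{KL}(\Gamma|\Gamma')\ge\frac12\|\Gamma-\Gamma'\|_1^2$.
- **Extension of derivations** [Lang 2002, §VIII.5]. Let $K\subseteq K'\subseteq\Omega$ be fields of characteristic zero, with $K'$ algebraic over $K$. Every derivation $K\to\Omega$ extends uniquely to a derivation $K'\to\Omega$.
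- **The Newton-Puiseux theorem** [Walker 1950, §IV.3]. If $K$ is algebraically closed of characteristic zero, so is the field $\bigcup_{m\ge1}K((T^{1/m}))$ of formal Puiseux series.

**Comparison to the Łojasiewicz route.** That route needs positivity and descent estimates like ours. It then needs a bound on the gradient in terms of the step, the Łojasiewicz inequality itself, and a summation argument for the length of the trajectory. Appendix B replaces all three. In particular, about a page of algebra takes the place of the analytic or o-minimal geometry behind the inequality.

### 3.4 Parameter Selection

The original theorem assumes

$$0<\eta<\frac{c\alpha}{1+c\alpha},\qquad c:=\frac{\min_{ij}\mu_{0i}\mu_j}{\|\mu_0\|^2\|\mu\|^2\|D_0\|\|D\|}.$$

We read the vector norms as Euclidean. The matrix norm may be spectral, Frobenius, or any other norm that dominates the entries. Since $\|\mu\|^2=\sum_j\mu_j^2\ge\min_j\mu_j$, and likewise for $\mu_0$, we have $1/c\ge L_0$. Hence

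$$\frac{c\alpha}{1+c\alpha}=\frac{\alpha}{\alpha+1/c}\le\frac{\alpha}{\alpha+L_0}\le1,$$

so Proposition 1 covers the whole original range.

Sometimes $L=0$ is admissible. Suppose the quadratic forms of $D_0$ and $D$ are nonpositive on vectors summing to zero, as holds for Euclidean distances [Schoenberg 1938]. For $X\in V$, the matrix $P=\operatorname{diag}(\mu_0)X\operatorname{diag}(\mu)$ has zero row and column sums. If $Q$ is the Euclidean projection onto vectors summing to zero, then

$$\langle X,AX\rangle=\operatorname{tr}\big((P^\top D_0P)(QDQ)\big)\ge0,$$

since both factors are negative semidefinite. In this case the iterates converge for every $\alpha>0$ and every $\eta\in(0,1]$.

## 4 Discussion and Conclusion

Entropic GW iteration converges, for the steps allowed by Proposition 1, because its possible limits are too few to fill an interval. The count uses the algebraic nature of matrix scaling and the transcendence of the logarithm. It needs no nondegeneracy of the Hessian of $E$.

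Like the original theorem, Proposition 1 concerns exact projections and yields a critical point, which need not be a local minimum. The Łojasiewicz route also shows that the trajectory has finite length. This is not part of the theorem, and our argument does not provide it. An explicit bound on the number of critical points in terms of $n_0$ and $n$ would be a natural next step.

## A Proof of Proposition 1

All iterates with $k\ge1$ are positive couplings, and we consider only these.

**Step 1: The entries stay away from zero.** By (4), $\Pi\ln\Gamma^{(k+1)}$ is a convex combination of $\Pi\ln\Gamma^{(k)}$ and a point of the bounded set $\Pi A\mathcal M/\alpha$. So the sequence $\Pi\ln\Gamma^{(k)}$ is bounded. Since $\Gamma^{(k)}-\mathbf 1\in V$, the quantity

$$\langle\Gamma^{(k)}-\mathbf 1,\ln\Gamma^{(k)}\rangle=\langle\Gamma^{(k)}-\mathbf 1,\Pi\ln\Gamma^{(k)}\rangle$$

is bounded too. The left side is a positively weighted sum of terms $(x-1)\ln x$, each of which is nonnegative and tends to infinity as $x\to0$. The entries therefore have a positive lower bound independent of $k$.

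**Step 2: The steps tend to zero.** Write $\Gamma=\Gamma^{(k)}$, $\Gamma'=\Gamma^{(k+1)}$ and $\Delta=\Gamma'-\Gamma\in V$. Expanding (1) gives

$$E(\Gamma)-E(\Gamma')=\alpha\,\mathrm{KL}(\Gamma|\Gamma')+\langle\Delta,A\Gamma-\alpha\ln\Gamma'\rangle+\tfrac12\langle\Delta,A\Delta\rangle .$$

By (4), the middle term equals

$$\alpha\,\tfrac{1-\eta}{\eta}\,\langle\Delta,\ln\Gamma'-\ln\Gamma\rangle=\alpha\,\tfrac{1-\eta}{\eta}\,\big[\mathrm{KL}(\Gamma|\Gamma')+\mathrm{KL}(\Gamma'|\Gamma)\big].$$

Pinsker's inequality and (5) now yield

$$E(\Gamma)-E(\Gamma')\ge\tfrac12\Big(\frac{2\alpha}{\eta}-\alpha-L\Big)\|\Delta\|_1^2 .$$

The coefficient is positive by hypothesis, and $E$ is bounded on $\mathcal M$. Hence $\Gamma^{(k+1)}-\Gamma^{(k)}\to0$.

**Step 3: There is only one cluster point.** By Steps 1 and 2, we may pass to the limit in (4) along any convergent subsequence. This gives (2), so every cluster point is critical.

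Fix $(i,j)$. The bounded real sequence $\Gamma^{(k)}_{ij}$ has increments tending to zero, so every number between its lower and upper limits is a subsequential limit. By compactness of $\mathcal M$, each such number is the $(i,j)$ entry of a cluster point, hence of a critical point. Proposition 2 allows only countably many such numbers, so the lower and upper limits agree. Thus $\Gamma^{(k)}$ converges, and its limit is critical. ∎

## B Proof of Proposition 2

Let $F\subset\mathbb R$ be the countable field generated by $\alpha$ and the entries of $\mu_0,\mu,D_0,D$. Take a critical point $\Gamma$ and put $Z=A\Gamma/\alpha$. By (2), there are positive vectors $v,w$ with

$$\Gamma_{ij}=v_i\,e^{Z_{ij}}\,w_j. \tag{6}$$

Let $R$ be the field generated over $F$ by all the numbers $e^{Z_{ij}}$.

**Step 1: The entries of $\Gamma$ are algebraic over $R$.** Suppose some entry is transcendental over $R$. Complete it to a transcendence basis of $R(v,w)$ over $R$. Differentiation with respect to that entry extends to a derivation $\theta$ of the field $R(v,w)\subset\mathbb R$. It vanishes on $R$, and the real matrix $\theta\Gamma$ is nonzero.

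Applying $\theta$ to the marginal constraints gives $\theta\Gamma\in V$. Applying it to (6) gives

$$\frac{\theta\Gamma_{ij}}{\Gamma_{ij}}=\frac{\theta v_i}{v_i}+\frac{\theta w_j}{w_j},$$

which defines a matrix in $V^\perp$. Orthogonality of these two matrices says

$$\sum_{ij}\mu_{0i}\mu_j\,\frac{(\theta\Gamma_{ij})^2}{\Gamma_{ij}}=0 .$$

This forces $\theta\Gamma=0$, a contradiction.

Now choose entries $z_1,\dots,z_d$ of $Z$ whose exponentials $t_j=e^{z_j}$ form a transcendence basis of $R$ over $F$. All entries of $\Gamma$, and hence all the $z_j$, are algebraic over $F(t)$. Only countably many reals are algebraic over a countable field, so each tuple $z$ arises from only countably many $\Gamma$. This includes the empty tuple. It remains to show that, for each $d\ge1$, only countably many tuples $z\in\mathbb R^d$ arise.

**Step 2: The tuple $z$ solves one of countably many systems.** For each $j$, choose a nonzero polynomial $p_j\in F[T_1,\dots,T_d,Y]$ with $p_j(t,z_j)=0$, of least degree in $Y$. That degree is positive because the $t_i$ are algebraically independent. By minimality,

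$$q_j:=\frac{\partial p_j}{\partial Y}(t,z_j)\ne0 .$$

The tuple $z$ is a zero of the smooth map $G:\mathbb R^d\to\mathbb R^d$ given by

$$G_j(y):=p_j(e^{y_1},\dots,e^{y_d},y_j).$$

Let $\theta_i$ be the extension to $F(t,z)$ of the derivation $t_i\,\partial/\partial t_i$ of $F(t)$. Applying $\theta_i$ to $p_j(t,z_j)=0$ gives $t_i\frac{\partial p_j}{\partial T_i}(t,z_j)=-q_j\,\theta_iz_j$. Therefore

$$\frac{\partial G_j}{\partial y_i}(z)=q_j\,(\delta_{ij}-\theta_iz_j).$$

Step 3 shows that $J:=\det(\delta_{ij}-\theta_iz_j)$ is nonzero. By the inverse function theorem, $z$ is then an isolated zero of $G$. There are countably many maps $G$ of this form, and each has at most countably many isolated zeros. So Step 3 will finish the proof.

**Step 3: The determinant $J$ has constant term 1.** Define fields of iterated Puiseux series by

$$\Omega_0:=\mathbb C,\qquad \Omega_i:=\bigcup_{m\ge1}\Omega_{i-1}((T_i^{1/m})).$$

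An element of $\Omega_d$ is a formal sum of monomials $aT^m$ with $a\in\mathbb C$ and $m\in\mathbb Q^d$. By induction on $d$, each coefficient of a product is a finite sum of products of coefficients.

By the Newton-Puiseux theorem, $\Omega_d$ is algebraically closed. So the embedding $F(t)\to\Omega_d$ that fixes $F$ and sends $t_i$ to $T_i$ extends to $F(t,z)$. By uniqueness of extensions of derivations, $\theta_i$ becomes the termwise operator $T^m\mapsto m_iT^m$.

Expand $J$ in principal minors:

$$J=1+\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{|S|}\det(\theta_iz_j)_{i,j\in S}.$$

Each minor is multilinear in the series $z_j$ with $j\in S$. Choosing one monomial $a_jT^{m^{(j)}}$ from each of these series contributes

$$\Big(\prod_{j\in S}a_j\Big)\,\det\big(m^{(j)}_i\big)_{i,j\in S}\;T^{\sum_{j\in S}m^{(j)}} .$$

If the exponent of $T$ is zero, the columns of this determinant sum to zero, and the contribution vanishes. So every minor has constant term 0. Hence $J$ has constant term 1, and $J\ne0$. ∎

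## C A Two-Point Example

This example only justifies the reading of the objective in §3.2. Take $\alpha=1/8$, uniform weights on two points, and

$$D_0=D=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Gamma_s=\begin{pmatrix}1+s&1-s\\1-s&1+s\end{pmatrix},\quad |s|<1 .$$

The $\Gamma_s$ are all the positive couplings, and $A\Gamma_s/\alpha=2\Gamma_s$. In the variable $u=\operatorname{artanh}s$, iteration (4) is the increasing map

$$u\mapsto(1-\eta)u+2\eta\tanh u .$$

From any $s>0$ and for any $\eta\in(0,1]$, the iterates converge monotonically to the positive solution $s_*$ of $\operatorname{artanh}s=2s$. This is a critical point of $E$. On the other hand,

$$\frac{d}{ds}\,\mathrm{KL}(\Gamma_s\,|\,e^{2\Gamma_s})=\operatorname{artanh}s-4s+2e^2\sinh2s .$$

At $s_*$ this equals $2e^2\sinh 2s_*-2s_*>0$. The limit is therefore not critical for the printed expression when both of its arguments vary.
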